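\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathfrak B}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\mathrm{TV}}

\title{Long-Time Localization Bias of Weak PINNs for Geometry-Compatible Conservation Laws: Surfaces versus Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of weak physics-informed neural networks (wPINNs) for geometry-compatible conservation laws on closed oriented manifolds rests on an $L_1$-stability estimate whose localization bias carries a factor $e^{CT}$. It therefore calls for test functions that are exponentially narrow in the horizon $T$. We study how far this can be improved, for $BV$ data and bounded trial functions that are Lipschitz in time with values in $L_1$. In dimension $d\ge3$ it cannot be improved on any manifold. On surfaces, for every smooth flux and every $\gamma>0$, the width $\exp(-CT^\gamma)$ suffices for any fixed accuracy. If the flux is polynomial in the unknown, the bias is at most $CT$ times a power of the width. Our main example shows that a single knot destroys this power law. Over a bounded class of fluxes with two polynomial pieces, the largest width that guarantees accuracy $\varepsilon$ is $T^{-\Theta(1/\varepsilon)}$, for small $\varepsilon$ and large $T$. The same construction gives, on every closed oriented surface, a $C^\infty$ flux and a $C^\infty$ datum whose bias is not bounded by any power of $T$ times a positive power of the width.
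\end{abstract}

\section{Introduction}

Neural solvers for hyperbolic conservation laws must cope with shocks, across which the strong residual has no meaning. Weak PINNs, introduced by De Ryck, Mishra and Molinaro~\cite{DMM}, minimize the violation of the entropy inequalities instead. Zhou and Shi~\cite{ZS} carried this approach to the geometry-compatible laws of Ben-Artzi and LeFloch~\cite{BL} on closed manifolds. Their analysis starts from a localized form of Kuznetsov's estimate~\cite{Ku}: for test functions of width $\sigma$,
\begin{equation}\label{eq:old}
L_1\text{-error on }[0,T]\ \le\ \text{loss}+Ce^{CT}\sigma .
\end{equation}
The exponential comes from the bound on the total variation of the entropy solution, and \cite[Remark 2]{ZS} singles it out as the obstacle to long-time prediction. It is costly, since the quadrature bounds grow like a power of $1/\sigma$. The later version of that work by Shi, Tong and Zhou~\cite{STZ} uses a smaller, integrated loss, but relies on the same total variation bound.

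Error estimates for classical approximations on manifolds also pass through the total variation~\cite{LNO,ALN}, for which diminishing properties are known under special structural conditions~\cite{ABL}. Much more is known for \emph{linear} transport by a steady divergence-free field in two dimensions. Bonicatto and Marconi~\cite{BM} proved a Lusin--Lipschitz estimate for planar flows with a constant linear in time; see also~\cite{BCM,HLZ}. These arguments use the conservation of the stream function along trajectories. A nonlinear flux has a different stream function for each value of the unknown, and shocks pass information from one value to another. It is therefore unclear whether two-dimensionality still helps.

We show that it does, but by less than the linear theory suggests. Our contributions are as follows.
\begin{itemize}
\item On surfaces we prove a stability estimate that does not use the total variation at positive times. For every smooth flux it replaces the exponential requirement on $\sigma$ by a subexponential one. For fluxes polynomial in the unknown it gives a bias $CT\sigma^{p}$ with $p>0$. Neither genuine nonlinearity nor any condition on stagnation points is assumed.
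\item For piecewise polynomial fluxes the estimate contains a term of order $\log T/\log(1/\sigma)$. We construct a cascade of shocks that attains this term, and so determine the critical width $T^{-\Theta(1/\varepsilon)}$. The cascade also rules out every polynomial bound for general $C^\infty$ fluxes.
\item On every manifold of dimension at least three, exponentially small widths are necessary, already for a linear flux. This is a short consequence of the existence of volume-preserving flows with positive entropy~\cite{HPT}.
\end{itemize}

Several tools are borrowed. Doubling kernels spread over many scales were used by Ben Belgacem and Jabin~\cite{BJ} to handle rough velocity fields. Our use of two nearby levels of the unknown is a form of velocity averaging~\cite{LPT}. Multiplying a frequency step by step, and placing mixers in disjoint squares, are familiar from time-dependent linear transport~\cite{ACM,ACM2}. The new ingredients are a kernel whose radius follows the local speed separately on each range of levels, and an autonomous mixing mechanism driven by shocks.

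Section~\ref{sec:main} fixes the setting and states the results. Sections~\ref{sec:stab} and~\ref{sec:mix} state the estimates behind the upper and lower bounds, and Section~\ref{sec:proofs} assembles them. Their proofs are in the Appendix.

\section{Preliminaries and Main Results}\label{sec:main}

\subsection{Geometry-Compatible Conservation Laws}

Let $\M$ be a smooth, closed, connected, oriented Riemannian manifold of dimension $d\ge2$, with an isometric embedding $\iota$ into a Euclidean space. We write $dx$ for its volume measure and $\|\cdot\|_1$ for the $L_1$ norm. Consider
\begin{equation}\label{eq:law}
\partial_tu+\dv f_x(u)=0,\qquad u(\cdot,0)=u_0,\qquad f_x(u)=\int_0^ua(x,c)\,dc .
\end{equation}
Fix $V\ge1$. The flux and the datum are called \emph{admissible} if
\[
\dv a(\cdot,c)=0,\qquad \|a\|_{C^2(\M\times[-1,1])}\le1,\qquad |u_0|\le1,\qquad \TV(u_0)\le V .
\]
Any smooth geometry-compatible flux meets the bound on $a$ after a rescaling of time. The entropy solution $u$ is unique, the solution map is an $L_1$ contraction, and
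\[
|u|\le1,\qquad \|u(t)-u(s)\|_1\le V|t-s| ;
\]
see~\cite{BL} and \cite[Section 2]{DV}. A \emph{trial function} is any function $v$ on $\M\times[0,T]$ that satisfies these two bounds. This corresponds to the temporally controlled class of~\cite{ZS}, without the restriction to networks. Throughout, $T\ge1$.

\subsection{Localized Losses and the Localization Bias}

With $F_x(v,c)=\operatorname{sgn}(v-c)(f_x(v)-f_x(c))$, the entropy residual is
\[
\mathcal R(v,\xi,c)=-\int_0^T\!\!\int_\M\bigl(|v-c|\,\partial_t\xi+F_x(v,c)\cdot\nabla\xi\bigr)\,dx\,dt .
\]
Let $\lambda=(\alpha,\eta,h)$ with $0<\alpha\le\alpha_0(\M)\le1$, $0<\eta<h/4$ and $h<T/4$, and put $\sigma=\alpha+\eta+h$. For $T'\in[4h,T]$, $y\in\M$ and $s\in[0,T']$, the tests of~\cite{ZS} are
\[
\xi^{y,s}_{T'}(x,t)=\vartheta_{h,T'}\Bigl(\frac{t+s}2\Bigr)\omega_\eta(t-s)K_\alpha(x,y),\qquad
K_\alpha(x,y)=\frac{c_d}{\alpha^{d}}\Bigl(1-\frac{|\iota(x)-\iota(y)|^2}{\alpha^2}\Bigr)_+^2 .
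\]
Here $c_d$ gives the Euclidean kernel unit mass, and $\omega_\eta$ is an even probability density supported in $[-\eta,\eta]$. The cutoff $\vartheta_{h,T'}$ has values in $[0,1]$, vanishes outside $[h,T'-h]$, and equals one on $[2h,T'-2h]$. Set $r_v(y,s)=\sup_{|c|\le1}[\mathcal R(v,\xi_T^{y,s},c)]_+$. The losses in the stability estimates of~\cite{STZ} and~\cite{ZS} are, respectively,
\begin{align*}
\mathcal J^{\rm int}(v)&=\|v(0)-u_0\|_1+\int_0^T\!\!\int_\M r_v\,dy\,ds,\\
\mathcal J^{\sup}(v)&=\|v(0)-u_0\|_1+T\Vol(\M)\sup_{y,s,T',\,|c|\le1}[\mathcal R(v,\xi_{T'}^{y,s},c)]_+ .
\end{align*}

\begin{definition}
Let $\mathcal J$ be either loss. The localization bias is
\[
\B_\lambda(T)=\sup_{v}\Bigl\{\max_{0\le t\le T}\|v(t)-u(t)\|_1-\mathcal J(v)\Bigr\},
\]
where $v$ ranges over the trial functions.
\end{definition}

Thus $\B_\lambda(T)$ is the best possible remainder in~\eqref{eq:old}, and the proofs of \cite[Theorem 4]{ZS} and \cite[Theorem 3.1]{STZ} give $\B_\lambda(T)\le Ce^{CT}\sigma$. We prove upper bounds with $\mathcal J^{\rm int}$ and lower bounds with $\mathcal J^{\sup}$. Since $\mathcal J^{\rm int}\le\mathcal J^{\sup}$, every statement below holds for both losses.

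\subsection{Main Results}

We begin with the upper bound against which the examples are measured.

\begin{theorem}\label{thm:upper}
Let $d=2$, let $k\ge1$, and let $f,u_0$ be admissible. Let $-1=c_0<\dots<c_n=1$ and $I_i=[c_{i-1},c_i]$. Suppose that on each $I_i$ the map $c\mapsto a(\cdot,c)$ is of class $C^k$ with values in the $C^1$ vector fields, and that
\begin{equation}\label{eq:e}
|I_i|^k\sup_{c\in I_i}\|\partial_c^ka(\cdot,c)\|_{C^1(\M)}\le\mathsf e .
\end{equation}
Put $p_k=1/(40(8k+17))$. Then, whenever $\sigma^{p_k}\le\rho\le1/2$,
\begin{equation}\label{eq:upper}
\B_\lambda(T)\le C\Bigl[(n-1)\frac{\log(1/\rho)}{\log(1/\sigma)}+nT\rho^{1/4}+T\mathsf e\,\rho^{-5/2}\Bigr],
\end{equation}
where $C$ depends only on $\M$, $\iota$, $V$ and $k$.
\end{theorem}

\begin{corollary}\label{cor:upper}
Let $d=2$, let $f,u_0$ be admissible, and let $0<\varepsilon\le1/2$.
\begin{enumerate}
\item[(a)] If $a$ is a polynomial in $c$ of degree less than $k$, then $\B_\lambda(T)\le CT\sigma^{p_k/4}$.
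\item[(b)] If $a$ is such a polynomial on each of $n$ intervals, then $\B_\lambda(T)\le\varepsilon$ whenever $\sigma\le(\varepsilon/T)^{C/\varepsilon}$. Here $C$ also depends on $n$.
\item[(c)] If $f$ is smooth and $\gamma>0$, then $\B_\lambda(T)\le\varepsilon$ whenever $\log(1/\sigma)\ge C\varepsilon^{-1}(T/\varepsilon)^\gamma$. Here $C$ also depends on $f$ and $\gamma$.
\end{enumerate}
\end{corollary}

The exponent $1/\varepsilon$ in (b) is necessary. The examples have the form
\begin{equation}\label{eq:two}
f_x(u)=\Phi(u)X_+(x)-\Phi(-u)X_-(x),\qquad \Phi=0\text{ on }(-\infty,0],\quad \Phi''>0\text{ on }(0,\infty),
\end{equation}
with smooth divergence-free fields $X_\pm$.

\begin{theorem}\label{thm:lower}
Let $d=2$ and $m\ge2$, and let $\Phi\in C^{m+1}(\mathbb R)$ be as in~\eqref{eq:two}. There is $c>0$ with the following property. For each $\varepsilon\in(0,c)$ there is a smooth admissible datum, and for each $T\ge T_0(\varepsilon)$ an admissible flux~\eqref{eq:two} with $\|a\|_{C^m}\le1$, such that
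\[
\B_\lambda(T)>\varepsilon\qquad\text{for every }\lambda\text{ with }\alpha\ge T^{-c/\varepsilon}.
\]
\end{theorem}

\begin{corollary}\label{cor:sharp}
Let $d=2$. Consider the admissible fluxes for which $a$ is a polynomial of degree at most three in $c$ on each of $[-1,0]$ and $[0,1]$. Let $\alpha_*(\varepsilon,T)$ be the supremum of those $\alpha$ for which some $\eta,h$ give $\B_\lambda(T)\le\varepsilon$ for all these fluxes and all admissible data. There are $c,C>0$ such that
\[
T^{-C/\varepsilon}\le\alpha_*(\varepsilon,T)\le T^{-c/\varepsilon}\qquad\text{for }0<\varepsilon<c,\quad T\ge T_0(\varepsilon).
\]
\end{corollary}

The flux in Theorem~\ref{thm:lower} depends on $T$. One fixed equation already shows that Corollary~\ref{cor:upper}(a) does not extend to smooth fluxes.

\begin{theorem}\label{thm:fixed}
Let $d=2$, and let $\varepsilon(T)$ be any positive function that tends to zero as $T\to\infty$. There are an admissible $C^\infty$ flux, an admissible $C^\infty$ datum and times $T_l\to\infty$ such that, for all $l\ge2$,
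\[
\TV(u(T_l))\ge T_l^{\,l},\qquad \B_\lambda(T_l)\ge\varepsilon(T_l)\quad\text{whenever }\alpha\ge T_l^{-l}.
\]
In particular, taking $\varepsilon(T)=1/\log(2+T)$, no bound $\B_\lambda(T)\le CT^p\sigma^\gamma$ with $\gamma>0$ holds for this flux and datum.
\end{theorem}

Finally, the improvement is confined to surfaces.

\begin{theorem}\label{thm:high}
Let $d\ge3$. There are an admissible smooth linear flux $f_x(u)=uX(x)$, an admissible datum and $c>0$ such that $\B_\lambda(T)\ge c$ for all large $T$ and all $\lambda$ with $\alpha\ge e^{-cT}$.
\end{theorem}

\begin{remark}
The results concern the deterministic stability estimate. The lower bounds exhibit trial functions with small loss and large error; they do not say that a given optimizer finds them. We do not track the dependence on $T$ of the approximation and quadrature terms of~\cite{ZS}. For one general smooth flux on a surface and one fixed $\varepsilon$, we leave open whether some width polynomial in $1/T$ suffices.
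\end{remark}

\begin{remark}
Corollary~\ref{cor:upper} also applies outside the neural setting. Let $d=2$ and $u_0\in C^2$, and let $u^\nu$ solve~\eqref{eq:law} with right-hand side $\nu\Delta u^\nu$, $\nu\le1$. By the maximum principle and $L_1$ contraction, $u^\nu$ is a trial function for some $V$ independent of $\nu$. Its entropy inequality gives $r_{u^\nu}\le C\nu\alpha^{-2}$. Take $\alpha=h=8\eta=\nu^{1/3}$. For every smooth flux and every $p$, it follows that $\|u^\nu(t)-u(t)\|_1\to0$ uniformly on $0\le t\le|\log\nu|^p$.
\end{remark}

\section{Long-Time $L_1$-Stability Analysis}\label{sec:stab}

When a steady incompressible flow on a surface speeds up, neighbouring streamlines approach each other in inverse proportion to the speed. We therefore compare $v$ and $u$ through a kernel whose radius is inversely proportional to the speed. The speed depends on the level, so each interval $I_i$ receives its own kernel. Changing the kernel at a knot is paid for by entropy dissipation, whose total is bounded independently of $T$. Spreading the kernels over many scales makes this price small.

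In this section and in Appendices~\ref{app:A} and~\ref{app:B}, the hypotheses of Theorem~\ref{thm:upper} are in force, and $\sigma\le\sigma_0(\M,k)$ is small. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\M,\iota,V,k$. Define $R,\delta,L$ by
\begin{equation}\label{eq:scales}
\delta=R^{8k+17},\qquad \sigma=\delta^{10},\qquad L=\log(1/R),\qquad\text{so that}\quad R\le\rho^4 .
\end{equation}
Fix a smooth probability density $\varphi$ with compact support in $(1/4,1/2)$, and set
\begin{gather*}
G_i(x)^2=\rho^2+\frac1{|I_i|}\int_{I_i}|a(x,c)|^2\,dc,\qquad w_i=\log G_i,\\
\Gamma(r,w)=\frac1{2\pi Lr^2}\,\varphi\Bigl(\frac{\log(r/\delta)+w}{L}\Bigr),\qquad
\Gamma_i(x,y)=\Gamma\bigl(\dist(x,y),w_i(x)\bigr).
\end{gather*}
We have $|w_i|\le L/4$, $|\nabla w_i|\lesssim\rho^{-1}$ and $|\nabla^2w_i|\lesssim\rho^{-2}$. Let $\overline\Gamma(r)=\mathbf 1_{[\delta,\delta/R]}(r)/(Lr^2)$. For $|w|\le L/4$,
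\[
\int_{\mathbb R^2}\Gamma(|z|,w)\,dz=1,\qquad \int_{\mathbb R^2}\overline\Gamma(|z|)\,dz=2\pi,\qquad
|(r\partial_r)^j(L\partial_w)^l\Gamma|\lesssim\overline\Gamma\quad(j+l\le2).
\]
Hence $\|\Gamma_i\|_{C^1}\lesssim\delta^{-3}$ and $\|\Gamma_i\|_{C^2}\lesssim\delta^{-4}$. Moreover, integrating in either variable with the other fixed,
\begin{equation}\label{eq:mass}
\int_\M\Gamma_i=1+O(R),\qquad \int_\M|\Gamma_{i+1}-\Gamma_i|\le\kappa:=C\,\frac{\log(1/\rho)}{L}.
\end{equation}
For the integral of $\Gamma_i$ in $x$, we used that $|w_i(x)-w_i(y)|\lesssim\delta/(R\rho)$ on its support.

Let $\pi_i$ be the nearest-point projection of $\mathbb R$ onto $I_i$, and let $\chi_v(x,t,c)=\mathbf 1_{\{v(x,t)>c\}}$. For a trial function $v$ and $t\le T$, define
\begin{align*}
Q_v(t)&=\sum_{i=1}^n\iint\Gamma_i(x,y)\,|\pi_iv(x,t)-\pi_iu(y,t)|\,dx\,dy,\\
\mathcal C_i(t)&=\int_0^t\!\!\int_{I_i}\!\iint|\chi_v(x,s,c)-\chi_u(y,s,c)|\,
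\bigl(a(x,c)\cdot\nabla_x+a(y,c)\cdot\nabla_y\bigr)\Gamma_i\,dx\,dy\,dc\,ds .
\end{align*}

\begin{proposition}\label{prop:Q}
For every trial function $v$ and every $t\le T$,
\[
Q_v(t)\le\bigl(1+CR+3(n-1)\kappa\bigr)\mathcal J^{\rm int}(v)+C(n-1)\kappa+CnTR+\sum_{i=1}^n\mathcal C_i(t).
\]
\end{proposition}

The classical argument bounds the commutators $\mathcal C_i$ by the total variation of $u$. The next estimate takes its place.

\begin{proposition}\label{prop:comm}
For every trial function $v$ and every $t\le T$,
\[
|\mathcal C_i(t)|\lesssim T\rho^{1/4}+T|I_i|\,\mathsf e\,\rho^{-5/2}.
\]
\end{proposition}

The two propositions are proved in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Mixing Analysis}\label{sec:mix}

All our lower bounds come from solutions that oscillate below the scale $\alpha$. A small displacement changes such a solution substantially, while the loss barely notices it.

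\begin{lemma}\label{lem:shift}
Let $d\ge2$, let $f,u_0$ be admissible, and let $\Psi_s$ be the flow of a smooth divergence-free field $W$. For $0<s\le1$ and $t\le T$,
\[
\B_\lambda(T)\ge\|u(t)\circ\Psi_s-u(t)\|_1-C_W\,sT/\alpha,
\]
where $C_W$ depends only on $\M,\iota,V$ and an upper bound for $\|W\|_{C^1}$.
\end{lemma}

On surfaces we create the oscillations in a column of squares of alternating sign. The first square is cut into horizontal stripes. A steady flow carries these stripes along a path that crosses the second square $N$ times, and there they cancel mass of the opposite sign. What remains of the second square has $N$ times as many stripes. A much slower flow then carries this remainder across the third square, and so on.

To state this precisely, fix an integer $q\ge1$ and an amplitude $\mu\in(0,1]$. Let $\Omega=(-2,3)\times(-1,q+2)$ and $S_j=[0,1]\times[j,j+1]$. For $N\ge2$, the tent map $\tau(y)=1-\dist(Ny,2\mathbb Z)$ preserves Lebesgue measure on $[0,1]$. Put
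\begin{gather*}
E_0=[0,1/2],\qquad E_{j+1}=[0,1]\setminus\tau^{-1}(E_j),\\
U_j=(-1)^j\mu\,\mathbf 1_{[0,1]\times(j+E_j)}+\sum_{j<i\le q}(-1)^i\mu\,\mathbf 1_{S_i}.
\end{gather*}
Note that $U_0$ does not depend on $N$.

\begin{proposition}\label{prop:cascade}
Let $\Phi\in C^3(\mathbb R)$ be as in~\eqref{eq:two}. There are $t_*>0$ and constants $C_l$, depending on $q,\mu,\Phi$ but not on $N$, with the following property. For every $N\ge2$ there are smooth divergence-free fields $X_\pm$, compactly supported in $\Omega$, with $\|X_\pm\|_{C^l}\le C_lN^{l+1}$ for all $l$, such that the entropy solution with flux~\eqref{eq:two} and datum $U_0$ satisfies
\[
\|u(t_*)-U_q\|_1\le\mu/16 .
\]
\end{proposition}

Lemma~\ref{lem:shift} and Proposition~\ref{prop:cascade} are proved in Appendix~\ref{app:C}.

\section{Proof of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
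The error never exceeds $2\Vol(\M)$. We may therefore assume that $\sigma\le\sigma_0$, and consider only those $v$ with $\mathcal J^{\rm int}(v)\le2\Vol(\M)$. Let $b$ denote the bracket in~\eqref{eq:upper}. Since $L$ is a fixed multiple of $\log(1/\sigma)$, Propositions~\ref{prop:Q} and~\ref{prop:comm} give $Q_v(t)\le\mathcal J^{\rm int}(v)+Cb$. The solution $u$ is itself a trial function with zero loss, so $Q_u(t)\le Cb$. Now $\sum_i|\pi_iv-\pi_iu|=|v-u|$. By~\eqref{eq:mass} and the triangle inequality,
\[
(1-CR)\|v(t)-u(t)\|_1\le Q_v(t)+Q_u(t)\le\mathcal J^{\rm int}(v)+2Cb .
\]
As $R\le b$, this proves~\eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
For (a), take $n=1$, $\mathsf e=0$ and $\rho=\sigma^{p_k}$; the claim is trivial if $\sigma^{p_k}>1/2$.

For (b) and (c), take $\rho^{1/4}=\varepsilon/(3CnT)$, with $C\ge1$ from~\eqref{eq:upper}. The second term of~\eqref{eq:upper} is then $\varepsilon/3$. The first term is at most $\varepsilon/3$, and $\sigma^{p_k}\le\rho$, as soon as
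\begin{equation}\label{eq:cond}
\log(1/\sigma)\ge C'n\,\varepsilon^{-1}\log(nT/\varepsilon).
\end{equation}
This proves (b), where $\mathsf e=0$.

In (c), use $n$ equal intervals, so that $\mathsf e=C_{f,k}n^{-k}$. The third term is at most $\varepsilon/3$ if $n^{k-10}\ge C'_{f,k}(T/\varepsilon)^{11}$. Choose $k>10+11/\gamma$ and the least such $n$. Then~\eqref{eq:cond} follows from the hypothesis of (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The iterate $\tau^q$ is continuous and has $N^q$ linear branches of equal length, each onto $[0,1]$. Hence $\tau^q(y+s)=1-\tau^q(y)$ for $s=N^{-q}$ and $0\le y\le1-s$. The set $E_q$ is either $\tau^{-q}(E_0)$ or its complement. So for almost every such $y$, exactly one of $y$ and $y+s$ lies in $E_q$. Let $W$ be a smooth divergence-free field, compactly supported in $\Omega$, that equals $(0,1)$ on $[-1,2]\times[q-1,q+3/2]$. Its flow satisfies
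\begin{equation}\label{eq:osc}
\|U_q\circ\Psi_s-U_q\|_1\ge\mu(1-s)\ge\mu/2 .
\end{equation}

We next move the construction to $\M$. Let $\Sigma$ be a relatively compact open square in an area-preserving chart, and map $\Omega$ affinely onto $\Sigma$. We use a standard consequence of Moser's theorem~\cite{Mo}: two finite families of disjoint smooth closed discs in $\Sigma$ with matching areas are related by a compactly supported area-preserving diffeomorphism of $\Sigma$. Approximate the rectangles on which $U_0\ne0$ from inside by such discs. We can then gather $\{U_0>0\}$ into one rectangle and $\{U_0<0\}$ into another, up to arbitrarily small area, and smooth the two indicator functions.

This gives a diffeomorphism $\Theta:\Omega\to\Sigma$ with constant Jacobian $|\Sigma|/(5(q+3))$, and a function $\phi\in C_c^\infty(\Sigma)$, such that
\[
|\phi|\le1,\qquad \TV(\phi)\le C_\Sigma,\qquad \|\mu\,\phi\circ\Theta-U_0\|_1\le\mu/16 .
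\]
Neither $\Theta$ nor $\phi$ depends on $N$ or $\mu$, and $C_\Sigma$ does not depend on $q$. Take $u_0=\mu\phi$, push $X_\pm$ and $W$ forward by $\Theta$, and extend them by zero. A map with constant Jacobian preserves divergence-free fields and entropy solutions.

Multiply the flux by $t_*/T$, so that time $t_*$ becomes time $T$. Then $\|a\|_{C^m}\le C'N^{m+1}/T$, where $C'$ denotes constants independent of $N$ and $T$. For large $T$, choose the largest $N$ for which this bound is at most $2^{-m}$. By Proposition~\ref{prop:cascade} and $L_1$ contraction, $u(T)\circ\Theta$ is within $\mu/8$ of $U_q$. With~\eqref{eq:osc}, this yields
\begin{equation}\label{eq:transplant}
\|u(T)\circ\Psi_s-u(T)\|_1\ge\frac{\mu|\Sigma|}{20(q+3)},\qquad s\le C'T^{-q/(m+1)} .
\end{equation}

Fix $\Sigma$ and $\mu=\min\{1,1/C_\Sigma\}$, so that $u_0$ is admissible. If $q>2m+2$, then $sT/\alpha\to0$ as $T\to\infty$, uniformly in $\alpha\ge T^{-q/(2m+2)}$. For these $\alpha$ and large $T$, Lemma~\ref{lem:shift} gives $\B_\lambda(T)\ge c_1/q$, with $c_1>0$ independent of $q$. It remains to take $q=\lfloor c_1/(2\varepsilon)\rfloor$.
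\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Apply Corollary~\ref{cor:upper}(b) with $n=2$, $k=4$ and $T\ge1/\varepsilon$, and Theorem~\ref{thm:lower} with $m=2$ and $\Phi(u)=(u_+)^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Fix a $C^\infty$ function $\Phi$ as in~\eqref{eq:two} and disjoint squares $\Sigma_l$, $l\ge2$. In $\Sigma_l$, carry out the construction leading to~\eqref{eq:transplant} with $m=l$, $q=(l+1)(l+2)$ and a horizon $T_l$. Choose the amplitude so small that the datum has $C^l$ norm and total variation at most $2^{-l}$. The sums of the fluxes and of the data converge in $C^\infty$ and are admissible. The individual solutions stay in their squares, so $u$ is their sum.

By~\eqref{eq:transplant}, there are $c_l,C_l'>0$, independent of $T_l$, with $\|u(T_l)\circ\Psi_s-u(T_l)\|_1\ge c_l$ for some $s\le C_l'T_l^{-l-2}$. The left side is at most $C_l''s\,\TV(u(T_l))$. Also $sT_l/\alpha\le C_l'/T_l$ when $\alpha\ge T_l^{-l}$. Both inequalities of the theorem follow for sufficiently large $T_l$, the second by Lemma~\ref{lem:shift}. For the last assertion, take $\alpha=h=8\eta=T_l^{-l}$ and let $l\to\infty$.
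\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Hu, Pesin and Talitskaya~\cite{HPT} proved that every closed connected Riemannian manifold of dimension at least three carries a $C^\infty$ volume-preserving flow whose time-$t$ maps, $t\ne0$, are Bernoulli. In particular they have positive entropy. Let $\phi_t$ be such a flow, slowed down so that its generator $X$ satisfies $\|X\|_{C^2}\le1$.

Small geodesic balls generate the Borel sets, and entropy is subadditive in the partition. So there is a ball $B$ for which $\{B,B^c\}$ has entropy $\mathsf h>0$ under $\phi_1$. Let $u_0=\mu\mathbf 1_B$, with $\mu>0$ small enough for admissibility. Then $u(t)=\mu\mathbf 1_{\phi_tB}$. Write $\mathcal P_t=\{\phi_tB,\phi_tB^c\}$.

Cover $\M$ by finitely many closed cubes in volume-preserving charts. Put $s=e^{-\mathsf hT/(4d)}$, and divide each cube into equal subcubes of side between $s/2$ and $s$. Assign each point to its subcube in the first cube that contains it. This gives a partition $\Xi$ with $O(s^{-d})$ cells. With $\operatorname{Ent}$ the Shannon entropy for normalized volume,
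\[
(\lfloor T\rfloor+1)\mathsf h\le\operatorname{Ent}\Bigl(\bigvee_{t=0}^{\lfloor T\rfloor}\mathcal P_t\Bigr)
\le\frac{\mathsf hT}4+C+\sum_{t=0}^{\lfloor T\rfloor}\operatorname{Ent}(\mathcal P_t\mid\Xi).
\]
For large $T$, some $t\le T$ therefore has $\operatorname{Ent}(\mathcal P_t\mid\Xi)\ge\mathsf h/2$. By Fano's inequality, $u(t)$ is at $L_1$ distance at least $c'>0$ from every $\Xi$-measurable function, with $c'$ independent of $T$.

Apply this to the function whose value on each cell is the mean of $u(t)$ over the corresponding subcube. We obtain one of the original cubes $\mathcal K$, and a vector $z$ with $|z|_\infty\le s$, such that $\int_{\mathcal K}|u(x+z,t)-u(x,t)|\,dx\ge c''>0$. The constant field $z/s$ on a neighbourhood of $\mathcal K$ extends to a divergence-free field $W$ on $\M$ whose $C^1$ norm is bounded independently of $T$. For $\alpha\ge\sqrt s$, Lemma~\ref{lem:shift} gives $\B_\lambda(T)\ge c''-CT\sqrt s$, which proves the theorem.
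\end{proof}

\section*{Appendix}
\appendix

\section{Analysis of the Weighted $L_1$ Functional}\label{app:A}

For a trial function $v$, an interval $J=[t',t'']\subset[0,T]$, a level $|c|\le1$ and $\xi\in C^2(\M)$, define the entropy dissipation
\[
\mathcal E_v(J,\xi,c)=\int_\M\bigl(|v(t')-c|-|v(t'')-c|\bigr)\xi\,dx+\int_J\int_\M F_x(v,c)\cdot\nabla\xi\,dx\,ds .
\]
It is linear in $\xi$ and additive in $J$, and $|\mathcal E_v(J,1,c)|\le2\Vol(\M)$ for every $J$.

\begin{lemma}\label{lem:diss}
If $\xi\ge0$ and $|J|\le1$, then
\[
-\mathcal E_v(J,\xi,c)\le\int_J\int_\M\xi\,r_v\,dx\,ds+C\sigma\|\xi\|_{C^2}.
\]
\end{lemma}

\begin{proof}
We use the following estimates from \cite[Appendix C]{ZS}. The kernel $K_\alpha$ is supported in $\dist(x,y)\lesssim\alpha$, with $K_\alpha\lesssim\alpha^{-2}$ and $|\nabla K_\alpha|\lesssim\alpha^{-3}$. Its integral in $y$ is $1+O(\alpha)$ in $C^1$. For each smooth vector field $X$, one has $X(x)\cdot\nabla_xK_\alpha+X(y)\cdot\nabla_yK_\alpha=O(\alpha^{-2})$.

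Let $\widetilde\xi(x)=\int K_\alpha(x,y)\xi(y)\,dy$. Up to $O(\alpha)\|\xi\|_{C^1}$ in $C^1$, the difference $\widetilde\xi-\xi$ equals $\int K_\alpha(x,y)(\xi(y)-\xi(x))\,dy$. Differentiate this integral along $X$, replace $X(x)\cdot\nabla_xK_\alpha$ by $-X(y)\cdot\nabla_yK_\alpha$, and integrate by parts. The result is
\[
\int K_\alpha(x,y)\bigl[(X\cdot\nabla\xi)(y)-(X\cdot\nabla\xi)(x)\bigr]dy+O(\alpha)\|\xi\|_{C^1}.
\]
Hence $\|\widetilde\xi-\xi\|_{C^1}\lesssim\alpha\|\xi\|_{C^2}$.

If $|J|\le6h$, the lemma follows from the Lipschitz continuity of $v$ in time. Otherwise let $J'=[t'+3h,t''-3h]$, and integrate $\mathcal R(v,\xi_T^{y,s},c)\le r_v(y,s)$ against $\xi(y)\,dy\,ds$ over $\M\times J'$. The cutoff equals one on the supports of these tests, so
\[
\mathcal R\bigl(v,(\omega_\eta*\mathbf 1_{J'})\widetilde\xi,c\bigr)\le\int_J\int_\M\xi\,r_v .
\]
The derivative of $\omega_\eta*\mathbf 1_{J'}$ is the difference of two probability densities, supported within $4h$ of $t'$ and of $t''$. The left side is therefore $-\mathcal E_v(J,\xi,c)+O(h+\alpha)\|\xi\|_{C^2}$.
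\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Q}]
Let $b\in I_j$. Put $s_i=1$ for $i\ge j$ and $s_i=-1$ for $i<j$. For $z\in[-1,1]$ and arbitrary numbers $\Gamma_i$,
\begin{equation}\label{eq:identity}
\sum_{i=1}^n\Gamma_i|\pi_iz-\pi_ib|=\Gamma_j|z-b|+\frac12\sum_{i=1}^{n-1}(\Gamma_{i+1}-\Gamma_i)\bigl(s_i|z-c_i|+|z+1|\bigr)+\text{const},
\end{equation}
where the constant does not depend on $z$. Indeed, both sides have derivative $\Gamma_l\operatorname{sgn}(z-b)$ on $I_l$. The entropy $|\pi_iz-\pi_ib|$ has the flux
\[
q_i(x;z,b)=\int_{I_i}|\mathbf 1_{\{z>c\}}-\mathbf 1_{\{b>c\}}|\,a(x,c)\,dc .
\]
For the coefficient of each $\Gamma_i$, the entropy fluxes of the two sides of~\eqref{eq:identity} differ by a divergence-free field independent of $z$. Such a field integrates to zero against $\nabla_x\Gamma_i$.

Divide $[0,t]$ into at most $2T\delta^{-5}$ intervals $J=[t',t'']$ of length at most $\delta^5$. On each of them, advance first $u$ and then $v$ in the definition of $Q_v$. Consider the second step. Apply~\eqref{eq:identity} with $b=u(y,t'')$, so that $j$ and $s_i$ depend on $y$. The change of the functional is
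\begin{multline}\label{eq:step}
\sum_i\int_J\iint q_i\bigl(x;v(x,s),u(y,t'')\bigr)\cdot\nabla_x\Gamma_i\,dx\,dy\,ds
-\int\mathcal E_v\bigl(J,\Gamma_{j(y)}(\cdot,y),u(y,t'')\bigr)\,dy\\
-\frac12\sum_{i<n}\bigl[\mathcal E_v(J,\xi_i,c_i)+\mathcal E_v(J,\xi_i',-1)\bigr],
\end{multline}
where $\xi_i=\int s_i(\Gamma_{i+1}-\Gamma_i)\,dy$ and $\xi_i'=\int(\Gamma_{i+1}-\Gamma_i)\,dy$.

In the first term, replacing $u(y,t'')$ by $u(y,s)$ costs $O(n|J|^2\delta^{-3})=O(n\delta^7)$. By~\eqref{eq:mass}, $\int\Gamma_{j(y)}(x,y)\,dy\le1+CR+(n-1)\kappa$. Since $\sigma\delta^{-4}=\delta^6$, Lemma~\ref{lem:diss} bounds the second term by
\[
\bigl(1+CR+(n-1)\kappa\bigr)\int_J\int_\M r_v+C\delta^6 .
\]
For the third term, $|\xi_i|\le\kappa$, so the lemma applies to $\xi_i+\kappa$ and gives
\[
-\mathcal E_v(J,\xi_i,c_i)\le\kappa\,\mathcal E_v(J,1,c_i)+2\kappa\int_J\int_\M r_v+C\delta^6 .
\]
The same holds for $\xi_i'$ at the level $-1$.

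The step that advances $u$ is treated identically, with $x$ and $y$ exchanged and $r_u=0$. Now sum over $J$. The flux terms add up to $\sum_i\mathcal C_i(t)$. The terms $\kappa\,\mathcal E(J,1,\cdot)$ telescope to $O((n-1)\kappa)$. The remaining errors total $O(nT\delta)$. Finally,
\begin{align*}
Q_v(0)&\le(1+CR)\|v(0)-u_0\|_1+C\iint\overline\Gamma(\dist(x,y))\,|u_0(x)-u_0(y)|\,dx\,dy\\
&\le(1+CR)\|v(0)-u_0\|_1+CV\delta/R .\qedhere
\end{align*}
\end{proof}

\section{Analysis of the Commutator}\label{app:B}

We need two elementary inequalities. First, for $g\in C^2(\M)$ and $s>0$,
\begin{equation}\label{eq:sublevel}
\int_{\{|g|\le s\}}|\nabla g|\,dx\lesssim\bigl(s\|g\|_{C^2}\bigr)^{1/2}.
\end{equation}
To see this, let $g_s$ be the truncation of $g$ to $[-s,s]$. Then $\int_{\{|g|\le s\}}|\nabla g|^2=-\int g_s\Delta g$, and the Cauchy--Schwarz inequality applies.

Second, let $\zeta(y,s,c)$ be bounded, measurable in $s\in[0,T]$, uniformly Lipschitz in $(y,c)$, and zero for $|c|\ge1$. Then
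\begin{equation}\label{eq:kinetic}
\Bigl|\iiint\chi_u\,a(y,c)\cdot\nabla_y\zeta\,dy\,ds\,dc\Bigr|\lesssim T\|\zeta\|_\infty+\|\partial_c\zeta\|_\infty .
\end{equation}
Indeed, $\mathsf m=-\frac12(\partial_t|u-c|+\dv F(u,c))$ is a nonnegative measure on $\M\times(0,T)\times(-1,1)$ of mass at most $2\Vol(\M)$. Differentiating in $c$ gives the kinetic equation $\dv(a\chi_u)=\partial_c\mathsf m-\partial_t\chi_u$. The measure $\partial_t\chi_u$ has mass at most $VT$, because $u$ is Lipschitz in time. This proves~\eqref{eq:kinetic} for smooth compactly supported $\zeta$, and the general case follows by approximation.

\begin{proof}[Proof of Proposition~\ref{prop:comm}]
We drop the index $i$ from $G_i$ and $w_i$. Set
\[
\theta=R^{2k+2},\qquad \ell=\delta R^{-2k-4},\qquad\text{so that}\qquad \frac{\ell^4}{\delta^3}=\frac{\delta}{R\ell\theta}=R .
\]

\textbf{Part 1: Freezing the coefficients.}
For fixed $(x,c)$, let $A$ be the traceless endomorphism $z\mapsto\nabla_za(x,c)$ of $T_x\M$. Let $\gamma=a(x,c)\cdot\nabla w(x)$, and write $\Gamma(z)=\Gamma(|z|,w(x))$. Put $y=\exp_xz$ and $r=|z|$. The first variation of arc length gives
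\[
\bigl(a(x,c)\cdot\nabla_x+a(y,c)\cdot\nabla_y\bigr)\dist(x,y)=\langle Az,z\rangle/r+O(r^2).
\]
Moreover, $\partial_w\Gamma=2\Gamma+r\partial_r\Gamma=\dv_z(\Gamma z)$. Therefore
\[
\bigl(a(x,c)\cdot\nabla_x+a(y,c)\cdot\nabla_y\bigr)\Gamma_i=Z_0(x,c,z)+O(r\overline\Gamma),\qquad
Z_0=\dv_z\bigl(\Gamma(z)(Az+\gamma z)\bigr).
\]
The kernel $Z_0$ has integral zero in $z$, and
\begin{equation}\label{eq:Z0}
|Z_0|\lesssim(|A|+|\gamma|)\overline\Gamma\lesssim\rho^{-1}\overline\Gamma,\qquad
|\partial_cZ_0|+\delta|\nabla_zZ_0|\lesssim\rho^{-1}\overline\Gamma .
\end{equation}
We have $|\chi_v-\chi_u|=\chi_v+(1-2\chi_v)\chi_u$ and $dy=(1+O(r^2))\,dz$. The summand $\chi_v$ does not depend on $z$, so it integrates to zero against $Z_0$.

Next, restrict $1-2\chi_v$ to $c_{i-1}+R\le c\le c_i-(k+1)R$ and mollify it in $c$ at scale $R$. Call the result $\psi(x,s,c)$; it is zero if this range is empty. It is supported in $I'=[c_{i-1},c_i-kR]$, with $|\psi|\le1$ and $|\partial_c\psi|\lesssim1/R$. Since $\chi_v$ has a single jump in $c$, we have $\int_{I_i}|1-2\chi_v-\psi|\,dc\lesssim R$. For a kernel $Z$, define
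\[
\langle Z\rangle_j=\int_0^t\!\!\int_{I'}\!\int_\M\psi(x,s,c)\int_{T_x\M}\chi_u(\exp_xz,s,c+jR)\,Z(x,c,z)\,dz\,dx\,dc\,ds .
\]
We have shown that $\mathcal C_i(t)=\langle Z_0\rangle_0+O(TR/\rho)$.

\textbf{Part 2: Averaging along $k$ nearby levels.}
For $0\le j<k$, let $a_j=a(x,c+jR)$ and
\[
P_jZ(z)=\frac1\ell\int_0^\ell Z(z-s'a_j)\,ds',\qquad Z_{j+1}=P_jZ_j .
\]
The operators $P_j$ commute and are contractions of $L_1(dz)$. We claim that
\begin{equation}\label{eq:avg}
|\langle Z_j-Z_{j+1}\rangle_0|\lesssim TR/\rho .
\end{equation}

We first change the level. For fixed $c$, any $l\le k$ and any measurable $E\subset\M$,
\[
\int_\M\int\mathbf 1_E(\exp_xz)\,|Z_l|\,dz\,dx\lesssim\rho^{-1}\Vol(E).
\]
To see this, use $|Z_l|\lesssim\rho^{-1}P_{l-1}\cdots P_0\overline\Gamma$, and work in finitely many local orthonormal frames. For fixed coordinates of $z_0$ with $|z_0|\le\delta/R$, and fixed $s_0,\dots,s_{l-1}\in[0,\ell]$, the map $x\mapsto\exp_x(z_0+\sum_{j<l}s_ja_j)$ is $O(\ell)$-close to the identity in $C^1$. So it distorts volume by a bounded factor. Now take $E=\{c<u(s)\le c+jR\}$ and integrate in $c$ and $s$. This gives $|\langle Z_l\rangle_j-\langle Z_l\rangle_0|\lesssim TR/\rho$.

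It remains to bound $\langle Z_j-Z_{j+1}\rangle_j$. We have
\[
Z_j-Z_{j+1}=a_j\cdot\nabla_zB,\qquad B(x,c,z)=\int_0^\ell(1-s'/\ell)\,Z_j(x,c,z-s'a_j)\,ds' .
\]
By~\eqref{eq:Z0}, $B$ is supported in $|z|\lesssim\ell$ and satisfies
\[
|B|\lesssim\frac{\ell}{\rho\delta^2},\qquad |\nabla_zB|\lesssim\frac{\ell}{\rho\delta^3},\qquad |\partial_cB|\lesssim\frac{\ell^2}{\rho\delta^3}.
\]
Define $\zeta(y,s,c+jR)=\int\psi(x,s,c)B(x,c,\exp_x^{-1}y)\,dx$ for $s\le t$, and $\zeta=0$ for $s>t$. Since $1/R\le\ell/\delta$,
\[
\|\zeta\|_\infty+\|\partial_c\zeta\|_\infty\lesssim\ell^4/(\rho\delta^3)=R/\rho .
\]
In normal coordinates at $x$, we have $a(y,c+jR)\,dy=(a_j+O(\ell))\,dz$ on the support of $B$. Hence $\langle a_j\cdot\nabla_zB\rangle_j$ differs from the integral in~\eqref{eq:kinetic} by $O(T\ell^3\|\nabla_zB\|_\infty)=O(TR/\rho)$. This proves~\eqref{eq:avg}, and therefore
\begin{equation}\label{eq:reduced}
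|\mathcal C_i(t)|\lesssim\frac{TR}\rho+T\int_{I'}\int_\M\|Z_k(x,c,\cdot)\|_1\,dx\,dc .
\end{equation}

\textbf{Part 3: Points with two transversal velocities.}
Fix $c\in I'$. With $\mathrm{vol}$ the area form, put
\[
D_{c'}(x)=\mathrm{vol}\bigl(a(x,c),a(x,c')\bigr),\qquad
\mathcal D_c=\{x:\ |D_{c+jR}(x)|\le\theta\ \text{ for }0\le j<k\}.
\]
Let $x\notin\mathcal D_c$. For some $j$, the operator $P_0P_j$ is then convolution with the uniform probability density on a parallelogram of area at least $\ell^2\theta$ and perimeter at most $4\ell$. This density has total variation at most $4/(\ell\theta)$. The kernel $Z_0$ has mean zero and is supported in $|z|\le\delta/R$. Thus
\begin{equation}\label{eq:case1}
\|Z_k\|_1\le\|P_0P_jZ_0\|_1\lesssim\frac{\delta}{R\ell\theta}\|Z_0\|_1\lesssim\frac R\rho\qquad(x\notin\mathcal D_c).
\end{equation}

\textbf{Part 4: Points with nearly parallel velocities.}
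Let $\Delta_c(x)$ be the mean of $|D_{c'}|+|\nabla D_{c'}|$ over $c'\in I_i$. Interpolate $c'\mapsto D_{c'}$ at the $k$ nodes $c+jR$, which lie in $I_i$. The Lagrange basis polynomials are $O(R^{-k})$ on $I_i$, and by~\eqref{eq:e} the remainder is $O(\mathsf e)$ in $C^1(\M)$. Applying~\eqref{eq:sublevel} to each $D_{c+jR}$, we get
\begin{equation}\label{eq:Delta}
\int_{\mathcal D_c}\Delta_c\,dx\lesssim R^{-k}\theta^{1/2}+\mathsf e=R+\mathsf e .
\end{equation}
Write $a=a(\cdot,c)$ and $b=a(\cdot,c')$. Both fields are divergence-free, so Cartan's formula gives $\mathrm{vol}([a,b],\cdot)=-dD_{c'}$. Hence $|\nabla_ab-Ab|=|\nabla D_{c'}|$, and
\begin{equation}\label{eq:gamma}
\gamma=\frac1{G^2|I_i|}\int_{I_i}\langle b,\nabla_ab\rangle\,dc'
=\frac1{G^2|I_i|}\int_{I_i}\langle b,Ab\rangle\,dc'+O(\rho^{-2}\Delta_c).
\end{equation}

Suppose first that $|a|\le\sqrt\rho$. By~\eqref{eq:Z0} and~\eqref{eq:gamma},
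\begin{equation}\label{eq:case2}
\|Z_k\|_1\le\|Z_0\|_1\lesssim|A|+\rho^{-2}\Delta_c .
\end{equation}
Inequality~\eqref{eq:sublevel}, applied to the ambient components of $a$, gives $\int_{\{|a|\le\sqrt\rho\}}|A|\,dx\lesssim\rho^{1/4}$.

Suppose next that $|a|>\sqrt\rho$. Use orthonormal coordinates $(z_1,z_2)$ with first axis along $a$. Since $A_{22}=-A_{11}$ and $z_1\partial_2\Gamma=z_2\partial_1\Gamma$,
\begin{equation}\label{eq:split}
Z_0=\partial_1B'+(\gamma-A_{11})\,\partial_2(z_2\Gamma),\qquad
B'=\Gamma\cdot\bigl((A_{11}+\gamma)z_1+(A_{12}+A_{21})z_2\bigr).
\end{equation}
Averaging along $a$ makes the first term small:
\[
\|P_0\partial_1B'\|_1\le\frac{2\|B'\|_1}{\ell|a|}\lesssim\frac{\delta}{R\ell\rho^{3/2}}\le R .
\]
The weight $w$ was chosen to cancel the second term. We have $|b_2|=|D_{c'}|/|a|$, so $\langle b,Ab\rangle=A_{11}|b|^2+O(\rho^{-1/2}|D_{c'}|)$. By~\eqref{eq:gamma},
\[
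\gamma-A_{11}=-A_{11}\rho^2/G^2+O(\rho^{-5/2}\Delta_c).
\]
As $\|\partial_2(z_2\Gamma)\|_1\lesssim1$ and $\rho<|a|^2$, formula~\eqref{eq:split} yields
\begin{equation}\label{eq:case3}
\|Z_k\|_1\lesssim R+\rho\,|a|^2/G^2+\rho^{-5/2}\Delta_c .
\end{equation}
The definition of $G$ gives $\int_{I_i}|a|^2G^{-2}\,dc\le|I_i|$.

Insert~\eqref{eq:case1} into~\eqref{eq:reduced} outside $\mathcal D_c$, and~\eqref{eq:case2} or~\eqref{eq:case3} on $\mathcal D_c$. With~\eqref{eq:Delta}, we obtain
\[
|\mathcal C_i(t)|\lesssim T\bigl(R/\rho+\rho^{1/4}+|I_i|\rho^{-5/2}(R+\mathsf e)\bigr).
\]
Since $R\le\rho^4$, the proposition follows.
\end{proof}

\section{Construction of the Examples}\label{app:C}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Let $v(x,t)=u(\Psi_sx,t)$. Since $\Psi_s$ preserves volume, $v$ is a trial function, and $\|v(0)-u_0\|_1\le C_Ws$. The push-forward of $a(\cdot,c)$ by $\Psi_s$ differs from $a(\cdot,c)$ by at most $C_Ws$. For every localized test $\xi$, a change of variables therefore gives
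\[
\mathcal R(v,\xi,c)\le\mathcal R(u,\xi\circ\Psi_{-s},c)+C_Ws\,\|\nabla\xi\|_{L_1(\M\times[0,T])}\le C_Ws/\alpha ,
\]
because $u$ satisfies the entropy inequalities. Hence $\mathcal J^{\sup}(v)\le C_WsT/\alpha$.
\end{proof}

The cancellation in each stage of the cascade is one-dimensional.

\begin{lemma}\label{lem:1d}
Let $J_1,\dots,J_N\subset[1,S]$ be disjoint intervals of total length one. Let $w$ be the entropy solution on $\mathbb R$ of
\[
\partial_tw+\partial_s\Phi(w)=0,\qquad w(0)=\mu\mathbf 1_{[0,1]}-\mu\sum_l\mathbf 1_{J_l}.
\]
Then $w(t)$ is supported in $[0,S]$, is nonnegative outside $\bigcup_lJ_l$, and has total variation at most $(2N+2)\mu$. Moreover $\|w(t)\|_1\to0$ as $t\to\infty$, at a rate depending only on $S$, $\mu$ and $\Phi$.
\end{lemma}

\begin{proof}
The total variation does not increase. The function $-\mu\sum_l\mathbf 1_{J_l}$ is a stationary entropy solution lying below $w$. The rarefaction wave with datum $\mu\mathbf 1_{\{s>0\}}$ lies above $w$. Hence $w=0$ for $s<0$, $w\ge0$ outside $\bigcup_lJ_l$, and $\Phi'(w)\le s/t$ for $s>0$.

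The primitive $P=\int_{-\infty}^sw$ is the viscosity solution of $\partial_tP+\Phi(\partial_sP)=0$. It is nonnegative initially, and so remains nonnegative. On $s>S$ it is nondecreasing, and it tends to $\int w=0$. Thus $w=0$ there. Since $\int w=0$, for large $t$ we have
\[
\|w(t)\|_1=2\int_0^Sw_+\,ds\le2S\,(\Phi')^{-1}(S/t),
\]
where the inverse is taken on $[0,\mu]$.
\end{proof}

We also use the following form of Kuznetsov's lemma~\cite{Ku}. Let $U$ be bounded and continuous in time with values in $L_1$, and let $u$ be an entropy solution with $BV$ datum. Suppose that there is one finite measure $\mathsf n\ge0$ such that $\partial_t|U-c|+\dv F(U,c)\le\mathsf n$ for $0<t<t_0$ and all $c$. Then
\begin{equation}\label{eq:kuz}
\|U(t_0)-u(t_0)\|_1\le\|U(0)-u(0)\|_1+\|\mathsf n\| .
\end{equation}
It follows, for instance, from the argument of \cite[Theorem 3.1]{STZ} on letting $\lambda\to0$, because the integrated violation of $U$ is at most $(1+o(1))\|\mathsf n\|$. We apply it with $\Omega$ regarded as a subset of a flat torus.

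\begin{proof}[Proof of Proposition~\ref{prop:cascade}]
Write $(x,y)$ for the coordinates of the plane, and put $\epsilon=1/(256q)$. Constants may depend on $q,\mu,\Phi$, but not on $N$.

\textbf{Part 1: A winding flow.}
Choose a smooth nondecreasing $\beta:[0,1]\to[0,1]$ that is the identity on $[\epsilon/2,1-\epsilon/2]$ and is constant near $0$ and near $1$. Set
\[
Y(y)=\beta(y)\quad(0\le y\le1),\qquad Y(y)=\beta(\tau(y-1))\quad(1\le y\le2).
\]
This function is smooth, since the corners occur where $\beta$ is locally constant. Choose a smooth $p$ with $p=0$ on $[-1/4,5/4]$, $p'>0$ elsewhere, $p(-1)=-1$ and $p(2)=1$. Let $H$ be $p(x)+Y(y)$ multiplied by two cutoffs. The cutoff in $x$ is supported in $(-2,3)$ and equals one on $[-1,2]$. The cutoff in $y$ is supported in $(0,2)$, equals one on $[\epsilon/2,2-\epsilon/(2N)]$, and does not depend on $N$ for $y\le1$. They can be chosen so that
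\[
X=(-\partial_yH,\partial_xH)\qquad\text{satisfies}\qquad\|X\|_{C^l}\le C_lN^{l+1}.
\]
On $[-1/4,5/4]\times[0,1]$ the field $X$ is horizontal, depends only on $y$, and is bounded independently of $N$.

For $b\in[\epsilon,1-\epsilon]$, let $z(s,b)$ be the orbit of $X$ with $z(0,b)=(1,b)$. It follows the curve $p(x)+Y(y)=b$. This curve is regular: where $p'=0$ we have $Y=b$, and hence $Y'\ne0$. It contains a horizontal segment at each height where $Y=b$. Consecutive segments are joined by an arc, on the left where $Y>b$ and on the right where $Y<b$.

Thus the orbit crosses $S_0$ during $0\le s\le1$. It then crosses $S_1$ along each of the $N$ lines $\tau(y-1)=b$, taking time $1/N$ for each crossing. Up to the end $S(b)$ of the last crossing, it stays where both cutoffs equal one.

We claim that $S(b)\le S$, with $S$ independent of $N$ and $b$. The part of the orbit in $y\le1$ does not depend on $N$. For $y\ge1$, pass to the variables $N(y-1)$ and $Ns$. The flow then becomes independent of $N$ and periodic in the vertical variable, and the orbit covers at most $N$ periods. By compactness in $b$, each period takes bounded rescaled time. This proves the claim.

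Finally, $(s,b)\mapsto z(s,b)$ is injective on $\{0\le s\le S(b)\}$. Its Jacobian has modulus one, since this holds at $s=0$ and $X$ is divergence-free.

\textbf{Part 2: One stage.}
For $0\le j<q$, set
\[
X_j(x,y)=X(x,y-j),\qquad f_j(u)=(-1)^j\Phi((-1)^ju)\,X_j .
\]
Let $U_j'$ be $U_j$ with $E_j$ replaced by $E_j'=E_j\cap[\epsilon,1-\epsilon]$. For $b\in E_j'$, the restriction of $(-1)^jU_j'$ to the orbit $z(\cdot,b)+(0,j)$ is a datum as in Lemma~\ref{lem:1d}. Let $w_b$ be the corresponding solution, and define
\[
U\bigl(z(s,b)+(0,j),t\bigr)=(-1)^jw_b(s,t)\qquad(b\in E_j',\ 0\le s\le S(b)).
\]
Elsewhere put $U(\cdot,t)=U_j'$.

Outside these orbits, $U$ is constant in time and $f_j(U)=0$. On each orbit, $w_b$ vanishes outside $[0,S(b)]$. Integrating the one-dimensional entropy inequalities in $b$ therefore shows that $U$ is an entropy solution for the flux $f_j$.

The orbits cover exactly those horizontal lines of $S_{j+1}$ whose height lies in $j+1+\tau^{-1}(E_j')$. Since $\tau$ preserves measure,
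\[
\|U(0)-U_j\|_1\le2\epsilon\mu,\qquad \|U(t)-U_{j+1}\|_1\le2\epsilon\mu+\sup_b\|w_b(t)\|_1 .
\]
By Lemma~\ref{lem:1d}, we may fix $t_0$, independent of $N$ and $j$, such that $\sup_b\|w_b(t_0)\|_1\le\epsilon\mu$.

\textbf{Part 3: All stages in one autonomous flux.}
For $\Lambda\ge2$, let
\[
f=\sum_{i=0}^{q-1}\Lambda^{-i}f_i .
\]
This has the form~\eqref{eq:two}, with $X_+$ collecting the even indices and $X_-$ the odd ones. We show that the function $U$ of stage $j$ nearly solves the equation with flux $\Lambda^jf$. For $i\ne j$, the additional term in the entropy inequality at the level $c$ is
\begin{equation}\label{eq:extra}
\Lambda^{j-i}\dv\Bigl(\bigl|\Phi((-1)^iU)-\Phi((-1)^ic)\bigr|\,X_i\Bigr).
\end{equation}
Recall that $X_i$ is supported in $i<y<i+2$.

The faster fields, $i<j$, contribute nothing. Indeed, $U=0$ for $y<j$, and $(-1)^jU\ge0$ for $y<j+1$. Hence $\Phi((-1)^iU)=0$ on the support of $X_i$, and~\eqref{eq:extra} vanishes because $\dv X_i=0$.

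For the slower fields, $i>j$, the function $\Phi((-1)^iU)$ coincides in the strip $i<y<i+2$ with $g_i=\Phi((-1)^iU)\mathbf 1_{S_i}$. On $[-1/4,5/4]\times[i,i+1]$ the field $X_i$ is horizontal, independent of $x$ and bounded. So~\eqref{eq:extra} is bounded by the measure $C\Lambda^{j-i}|\partial_xg_i|$, which does not depend on $c$.

At each time, $|\partial_xg_i|$ has mass at most $C$. This is clear for $i\ge j+2$, where $g_i$ is constant on $S_i$, and on the lines of $S_{j+1}$ that the orbits do not meet. The $N$ lines of $S_{j+1}$ met by the orbit labelled $b$ together carry variation at most $C\,\TV(w_b)\le CN$. Along each of them $|dy|=db/N$, so the factor $N$ cancels on integrating in $y$.

Thus~\eqref{eq:kuz} applies with $\|\mathsf n\|\le Ct_0/\Lambda$. Choose $\Lambda$, independently of $N$, so that this is at most $\epsilon\mu$. If $\mathcal S_t$ denotes the solution map for $f$, then
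\[
\|\mathcal S_{t_0\Lambda^j}U_j-U_{j+1}\|_1\le6\epsilon\mu\qquad(0\le j<q).
\]
Put $t_*=t_0\sum_{j<q}\Lambda^j$. By $L_1$ contraction, $\|\mathcal S_{t_*}U_0-U_q\|_1\le6q\epsilon\mu\le\mu/16$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACM} G.~Alberti, G.~Crippa and A.~L.~Mazzucato. Exponential self-similar mixing by incompressible flows. \emph{J. Amer. Math. Soc.} 32 (2019).

\bibitem{ACM2} G.~Alberti, G.~Crippa and A.~L.~Mazzucato. Loss of regularity for the continuity equation with non-Lipschitz velocity field. \emph{Ann. PDE} 5 (2019).

\bibitem{ABL} P.~Amorim, M.~Ben-Artzi and P.~G.~LeFloch. Hyperbolic conservation laws on manifolds: total variation estimates and the finite volume method. \emph{Methods Appl. Anal.} 12 (2005), 291--324.

\bibitem{ALN} P.~Amorim, P.~G.~LeFloch and W.~Neves. A geometric approach to error estimates for conservation laws posed on a spacetime. arXiv:1002.3137.

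\bibitem{BL} M.~Ben-Artzi and P.~G.~LeFloch. Well-posedness theory for geometry-compatible hyperbolic conservation laws on manifolds. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 24 (2007), 989--1008.

\bibitem{BJ} F.~Ben Belgacem and P.-E.~Jabin. Compactness for nonlinear transport equations. arXiv:1108.4020.

\bibitem{BM} P.~Bonicatto and E.~Marconi. Regularity estimates for the flow of BV autonomous divergence-free vector fields in $\mathbb R^2$. arXiv:1910.03277.

\bibitem{BCM} E.~Bru\`e, M.~Coti Zelati and E.~Marconi. Enhanced dissipation for two-dimensional Hamiltonian flows. arXiv:2211.14057.

\bibitem{DV} A.~Debussche and J.~Vovelle. Long-time behavior in scalar conservation laws. arXiv:0812.3537.

\bibitem{DMM} T.~De Ryck, S.~Mishra and R.~Molinaro. wPINNs: weak physics informed neural networks for approximating entropy solutions of hyperbolic conservation laws. \emph{SIAM J. Numer. Anal.} 62 (2024).

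\bibitem{HPT} H.~Hu, Ya.~Pesin and A.~Talitskaya. Every compact manifold carries a hyperbolic Bernoulli flow. In \emph{Modern Dynamical Systems and Applications}, Cambridge University Press, 2004.

\bibitem{HLZ} W.~Hu, Z.~Li and Y.~Zhang. Geometric and functional mixing by 2D stationary incompressible flows. arXiv:2609.34168.

\bibitem{Ku} N.~N.~Kuznetsov. Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. \emph{USSR Comput. Math. Math. Phys.} 16 (1976), 105--119.

\bibitem{LNO} P.~G.~LeFloch, W.~Neves and B.~Okutmustur. Hyperbolic conservation laws on manifolds. Error estimate for finite volume schemes. arXiv:0807.4640.

\bibitem{LPT} P.-L.~Lions, B.~Perthame and E.~Tadmor. A kinetic formulation of multidimensional scalar conservation laws and related equations. \emph{J. Amer. Math. Soc.} 7 (1994), 169--191.

\bibitem{Mo} J.~Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120 (1965), 286--294.

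\bibitem{STZ} L.~Shi, X.~T.~Tong and H.~Zhou. Minimizing integrated local entropy violations with neural networks: $L_1$ stability and convergence for scalar conservation laws on manifolds. Later version of arXiv:2505.19036.

\bibitem{ZS} H.~Zhou and L.~Shi. Weak physics-informed neural networks for geometry compatible hyperbolic conservation laws on manifolds. arXiv:2505.19036.

\end{thebibliography}
\end{document}
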